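# Limits of Outlier Detection Using Convolutional Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Yi, Gao, Wang, Wu and Xu proved that $\ell_1$ minimization corrects a constant fraction of outliers, at every depth, in signals from a fully connected Gaussian generator. We determine how far this extends to generators built from $d$ transposed convolutions with shared Gaussian weights. When the layers have many channels, the best correctable fraction is $e^{-(\gamma+o(1))d}$. The exponent $\gamma$ depends only on the kernel size and the stride, and it vanishes if and only if the stride divides the kernel size. With stride 2 and channels halved at each layer, a depth-independent guarantee is attainable for $4\times4$ kernels and impossible for the $5\times5$ kernels of the original DCGAN. A second obstruction affects every kernel. With a fixed, sufficiently large number $c$ of channels, the fraction is at most $e^{-\Omega(d/c)}$, and this order is sharp when the stride divides the kernel size.

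## 1 Introduction

Suppose that a signal $G(z_0)\in\mathbb R^n$ comes from a known generator, and that some of its entries are replaced by arbitrary values. A natural decoder looks for the point in the range of $G$ that is closest to the observation in the $\ell_1$ norm. We ask how many outliers this decoder can correct.

For a linear Gaussian generator, Candès and Tao [3] showed that a constant fraction can be corrected, and Dwork, McSherry and Talwar [5] found the limiting constant $0.239\ldots$. After the work of Bora et al. [2] on generative priors, Yi et al. [17] proved a constant-fraction guarantee for expansive, fully connected Gaussian networks with leaky ReLU or ReLU activation. Their constant does not depend on the depth. The hidden layers only have to keep different inputs apart, because the dense last layer spreads every difference over the whole output.

The image experiments in [17] use a deep convolutional generator, DCGAN [15], which these theorems do not cover. Its last layer is local, so the argument does not apply. Ma, Ayaz and Karaman [13] proved that a two-layer random convolutional generator can be inverted from part of its output when the stride equals the kernel size. To our knowledge, the effect of depth on outlier correction with such generators has not been determined.

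Our contributions are as follows.

1. We find the exact exponential rate at which the correctable fraction decays when the layers have many channels. The rate is positive exactly when the stride does not divide the kernel size (Theorem 4).
2. When the stride divides the kernel size and the channels are halved at each layer, we prove a depth-independent guarantee for all signals at once. For other kernels, an explicit reweighting of the $\ell_1$ norm restores it (Theorem 5).
3. We show that the fraction also decays exponentially in the sum of the reciprocal channel counts, whatever the kernel (Theorem 9).

As the depth $d$ grows, the best correctable fractions are therefore as follows.

| Channels | Stride divides kernel size | Otherwise |
|---|---|---|
| Halved at each layer | $\Theta(1)$ | $e^{-(\gamma+o(1))d}$ with $\gamma>0$ |
| A large constant $c$ | $e^{-\Theta(d/c)}$ | $e^{-(\gamma\pm\epsilon)d}$ for $c\ge c(\epsilon)$ |

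Several ideas come from earlier work. Odena, Dumoulin and Olah [14] observed that kernels overlap unevenly when the stride does not divide their size, and that the resulting checkerboard patterns compound. Path counts describe the limit of wide random convolutional networks in [10]. Jacot et al. [11] studied position-dependent normalization, and showed that correlations between pixels depend on the power of the stride dividing their difference. The sum of reciprocal widths appears in Hanin's work on gradients [9], and the contraction of angles with depth appears in [8]. Our second obstruction resembles the cascades of Kahane and Peyrière [12], although shared weights and overlapping kernels make our multipliers dependent.

Section 2 states the problem and Section 3 gives preliminary estimates. Sections 4 and 5 treat the kernel and the channels for leaky ReLU activation. Section 6 treats ReLU, and Section 7 concludes.

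**Notations:** We write $\|\cdot\|$ for the Euclidean or operator norm, $x_K$ for the restriction of $x$ to an index set $K$, and $\operatorname{avg}$ for the average over positions or coordinates. The positive constants $a$ and $C$ may change from line to line. They depend only on the kernel size, the stride and the leak parameter.

## 2 Problem Statement

Fix a stride $t\ge2$, a kernel size $w\ge t$, and the activation $\sigma(x)=\max(x,hx)$. We assume $0<h<1$ until Section 6. Let $d\ge2$. Layer $\ell=0,\dots,d$ lives on the periodic grid $T_\ell=(\mathbb Z/st^\ell\mathbb Z)^2$ and has $c_\ell$ channels, where $c_0\ge\dots\ge c_d\ge3$.

Let $U=\{0,\dots,w-1\}^2$ be the set of kernel taps. A position $p\in T_\ell$ uses the taps $U(p)=\{u\in U:u\equiv p \bmod t\}$, and its parents are $p_u=(p-u)/t\in T_{\ell-1}$. For $z\in\mathbb R^k$, define
$$x_0(p)=\sigma(H_pz+b_{0,p}),\qquad x_\ell(p)=\sigma\Big(\sum_{u\in U(p)}W_{\ell,u}\,x_{\ell-1}(p_u)+b_\ell\Big).$$
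The generator is $G(z)=(x_d(p))_{p\in T_d}\in\mathbb R^n$, with $n=s^2t^{2d}c_d$. All entries of $H_p$, $b_{0,p}$ and $W_{\ell,u}\in\mathbb R^{c_\ell\times c_{\ell-1}}$ are independent $\mathcal N(0,1)$ variables. The convolutional biases $b_1,\dots,b_d$ are arbitrary unless stated otherwise.

As in the two main theorems of [17], the measurement matrix is the identity, and the decoder solves
$$\min_{z}\ \|G(z)-G(z_0)-e\|_1. \tag{1}$$
Let $\rho(z_0)n$ be the least value of $\|e\|_0$ for which $z_0$ is not the unique solution. Put
$$\underline\rho=\inf_{z_0}\rho(z_0),\qquad \overline\rho=\sup_{z_0}\rho(z_0).$$
A lower bound on $\underline\rho$ is a guarantee for all signals. An upper bound on $\overline\rho$ says that recovery can be made to fail for every signal.

The number of paths from layer 0 to a position is given by $N_0=1$ and $N_\ell(p)=\sum_{u\in U(p)}N_{\ell-1}(p_u)$. We also consider the weighted problem
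$$\min_z\ \sum_{p\in T_d}N_d(p)^{-1/2}\,\big\|(G(z)-G(z_0)-e)(p)\big\|_1, \tag{2}$$
with $\underline\rho$ and $\overline\rho$ defined in the same way. If $t\mid w$, then $N_d$ is constant and the two problems coincide.

For $0<\tau\le1$, define
$$\Lambda(\tau)=\lim_{L\to\infty}\frac1L\log\operatorname{avg}N_L^\tau,\qquad \gamma=\tfrac12\Lambda'(\tfrac12)-\Lambda(\tfrac12).$$
Lemma 6 shows that these exist. They depend only on $w$ and $t$. The channels enter through
$$B=\sum_{\ell=0}^d\frac1{c_\ell},\qquad A^2=1+d^2\sum_{\ell\le d/2}\frac1{c_\ell}.$$

## 3 Performance Analysis: Preliminaries

We use the following recovery condition from [17]. It applies to (2) after the pixels are rescaled.

**Lemma 1.** *The vector $z_0$ is the unique solution of (1) for all $e$ with $\|e\|_0\le l$ if and only if*
$$\|(G(z)-G(z_0))_K\|_1<\tfrac12\|G(z)-G(z_0)\|_1$$
*for all $z\ne z_0$ and all $|K|\le l$.*

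Sufficiency follows from the triangle inequality. For necessity, take $e=(G(z)-G(z_0))_K$.

We next normalize the network. Let $m=(1+h^2)/2$. For a matrix $W$ with $c$ rows, put $\Psi_W(v)=(mc)^{-1/2}\sigma(Wv)$. For $\zeta\in\mathbb R^{k+1}$, let $y_0(p)=\Psi_{[H_p\ b_{0,p}]}(\zeta)$ and
$$Y_\ell(p)=\big(\sqrt{\pi_u}\,y_{\ell-1}(p_u)\big)_{u\in U(p)},\qquad y_\ell(p)=\Psi_{[W_{\ell,u}]_{u\in U(p)}}(Y_\ell(p)).$$
Here $\pi_u=N_{\ell-1}(p_u)/N_\ell(p)$, so that $\sum_u\pi_u=1$.

Let $X(\zeta)\in\mathbb R^n$ have the block $\omega_p\sqrt{c_d}\,y_d(p)$ at position $p$. We take $\omega_p=N_d(p)^{1/2}/\operatorname{avg}N_d^{1/2}$ for problem (1), and $\omega_p=1$ for problem (2). Write
$$M(\tau)=\operatorname{avg}\omega^\tau .$$
The map $X$ is positively homogeneous. When the convolutional biases vanish, $X(z,1)$ is a fixed positive multiple of $G(z)$, or of its reweighted version in (2).

**Lemma 2.** *Let $W$ be standard Gaussian with $c\ge3$ rows, and let $v\neq v'$ be nonzero vectors at angle $\theta$. With $\Psi=\Psi_W$,*
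$$\mathbb E\|\Psi(v)\|^2=\|v\|^2,\qquad \mathbb E\|\Psi(v)\|\ge(1-C/c)\|v\|,\qquad \mathbb E\|\Psi(v)\|^{-1}\le(1+C/c)\|v\|^{-1},$$
$$\mathbb E\|\Psi(v)-\Psi(v')\|^2=\|v-v'\|^2-\frac{(1-h)^2}{\pi m}\|v\|\|v'\|(\sin\theta-\theta\cos\theta), \tag{3}$$
$$\mathbb E\|\Psi(v)-\Psi(v')\|^{-1}\le(1+C/c)\big(\|v-v'\|^{-1}+C\|v\|^{-1}\big).$$

*Proof.* We have $\sigma(x)=\frac{1+h}2x+\frac{1-h}2|x|$. Standard Gaussians of correlation $\cos\theta$ satisfy $\mathbb E|g||g'|=\cos\theta+\frac2\pi(\sin\theta-\theta\cos\theta)$; see [4]. This gives the two identities.

Let $V$ be $\|\Psi(v)\|^2$ or $\|\Psi(v)-\Psi(v')\|^2$, divided by its mean. It is an average of $c$ independent mean-one variables, each lying between $h^2g^2$ and $h^{-2}g^2$ for a standard Gaussian $g$. Hence $\mathbb EV^{-1}\le C$, and $\mathbb E|V-1|^j=O(c^{-j/2})$ for each fixed $j$. The inequalities
$$\sqrt x\ge1+\tfrac{x-1}2-\tfrac{(x-1)^2}2,\qquad x^{-1/2}\le1-\tfrac{x-1}2+C(x-1)^2(1+x^{-1/2}),$$
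together with Cauchy–Schwarz, give $\mathbb EV^{1/2}\ge1-C/c$ and $\mathbb EV^{-1/2}\le1+C/c$.

Finally, write (3) as $(1-\epsilon)\|v-v'\|^2$. Then $1-\epsilon\ge h^2$. Since $\theta\max(\|v\|,\|v'\|)\le\pi\|v-v'\|$ and $\sin\theta-\theta\cos\theta\le\theta^3/3$, we also have $\epsilon\le C\|v-v'\|/\|v\|$. The last claim follows from $(1-\epsilon)^{-1/2}\le1+C\epsilon$. ∎

**Lemma 3.** *For distinct unit vectors $\zeta,\zeta'$ and $0<\tau\le2$,*
$$\mathbb E\operatorname{avg}|X(\zeta)|^\tau\le M(\tau),\qquad \mathbb E\operatorname{avg}|X(\zeta)-X(\zeta')|^\tau\le M(\tau)\min\big(\|\zeta-\zeta'\|,\,CA/d\big)^\tau, \tag{4}$$
$$\mathbb E\frac1{\operatorname{avg}|X(\zeta)|}\le Ce^{CB},\qquad \mathbb E\frac1{\operatorname{avg}|X(\zeta)-X(\zeta')|}\le Ce^{CB}\big(\|\zeta-\zeta'\|^{-1}+d\big). \tag{5}$$

*Proof.* Primes refer to the input $\zeta'$. Each layer is independent of the preceding ones, so Lemma 2 applies conditionally at each position. Thus $\mathbb E\|y_\ell(p)\|^2=1$. Moreover, $D_\ell=\max_p\mathbb E\|y_\ell(p)-y'_\ell(p)\|^2$ is nonincreasing and at most $\|\zeta-\zeta'\|^2$.

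Let $1\le\ell\le d/2$ and $Y=Y_\ell(p)$. Concavity gives $\|Y\|\ge\sum_u\pi_u\|y_{\ell-1}(p_u)\|$. By induction, $1-\mathbb E\|Y\|\le C\sum_{j\le d/2}1/c_j$. Since $\mathbb E\|Y\|^2=1$, it follows that
$$\mathbb E(\|Y\|-\|Y'\|)^2\le D_*:=C\sum_{j\le d/2}1/c_j .$$
Put $S=\mathbb E\|Y-Y'\|^2\le D_{\ell-1}$, and let $\theta$ be the angle between $Y$ and $Y'$. The law of cosines gives $\mathbb E[\|Y\|\|Y'\|\theta^2]\ge S-D_*$. We have $\mathbb E\|Y\|\|Y'\|\le1$ and $\sin\theta-\theta\cos\theta\ge a\theta^3$. Hence Hölder's inequality and (3) yield
$$\mathbb E\|y_\ell(p)-y_\ell'(p)\|^2\le S-a(S-D_*)_+^{3/2}.$$
For small $a$, the right side increases with $S\in[0,4]$. Iterating gives $D_\ell\le D_*+C/\ell^2$, so $D_d\le CA^2/d^2$. Jensen's inequality now proves (4).

Convexity gives $\|Y_\ell(p)\|^{-1}\le\sum_u\pi_u\|y_{\ell-1}(p_u)\|^{-1}$, and likewise for differences. Induction with Lemma 2 then yields
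$$\mathbb E\|Y_d(p)\|^{-1}\le e^{CB},\qquad \mathbb E\|Y_d(p)-Y_d'(p)\|^{-1}\le e^{CB}\big(\|\zeta-\zeta'\|^{-1}+Cd\big).$$
The average absolute entry of $\sqrt{c_d}\,y_d(p)$ is at least $h\|Y_d(p)\|\operatorname{avg}_j|g_j|$, where the $g_j$ are independent standard Gaussians given the earlier layers. The analogous bound holds for differences. Also $\mathbb E(\operatorname{avg}_j|g_j|)^{-1}\le C$ because $c_d\ge3$. Jensen's inequality with the probability weights $\omega_p/|T_d|$ proves (5). ∎

## 4 Performance of $\ell_1$ Minimization: Kernel Size and Stride

**Theorem 4 (main theorem).** *We have $\gamma>0$ if $t\nmid w$, and $\gamma=0$ if $t\mid w$. For every $\epsilon>0$ there are $\beta>0$ and $d_0$ such that the following hold for problem (1) whenever $d\ge d_0$ and $B\le\beta d$.*

*(a) For all $k$ and $s$, and arbitrary convolutional biases, with probability at least $1-e^{-\beta d}$,*
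$$\overline\rho\le e^{-(\gamma-\epsilon)d}.$$

*(b) If the convolutional biases vanish and $s^2\ge k(2^dc_0)^C$, then with probability at least $1-e^{-\beta d}$,*
$$\underline\rho\ge e^{-(\gamma+\epsilon)d}.$$

Part (a) holds even for $k=1$ and arbitrarily many channels. If $s$ and $c_d$ are fixed and $B=o(d)$, it says that $n^{1-\gamma/(2\log t)+o(1)}$ outliers defeat the decoder at every signal.

**Theorem 5.** *Let $0<\delta<1$. Suppose that the convolutional biases vanish and $s^2\ge k(2^dc_0/\delta)^C$. With probability at least $1-\delta$, problem (2) satisfies*
$$\underline\rho\ge a\,\delta^4e^{-CB}A^{-2}.$$
*If $c_\ell\ge2^{d-\ell}$ for all $\ell$, this gives $\underline\rho\ge a\delta^4$ at every depth. If $t\mid w$, the same conclusions hold for problem (1).*

When $c_\ell=2^{d-\ell}c_d$ with $c_d$ and $\delta$ fixed, the condition on $s$ permits a total expansion $n/k=e^{O(d)}$. This is also the order of the expansion in [17].

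The proofs use three lemmas. Lemma 6 analyzes the path counts. Lemmas 7 and 8 bound the correctable fraction from above and below in terms of $M(\tau)$, with $\tau<1$ and $\tau>1$ respectively. The two bounds meet as $\tau\to1$.

**Lemma 6.** *For $0<\tau\le1$, the limit $\Lambda(\tau)$ exists, and $ae^{L\Lambda(\tau)}\le\operatorname{avg}N_L^\tau\le Ce^{L\Lambda(\tau)}$ for all $L$. The function $\Lambda$ is differentiable at $1/2$. If $t\nmid w$, then*
$$\gamma\ge\gamma_0:=\Lambda(\tfrac12)-2\Lambda(\tfrac14)>0 .$$

*Proof.* For $p\in\mathbb Z^2$, let $f_L(p)$ count the representations $p=\sum_{i=0}^{L-1}t^iu_i$ with $u_i\in U$. This function is supported in $[0,wt^L)^2$, and
$$N_L(p)=\sum_jf_L(p+t^Lj),\qquad f_{L+L'}(p)=\sum_jf_L(j)f_{L'}(p-t^{L'}j). \tag{6}$$
Each sum has at most $w^2$ nonzero terms. Thus $P_L=\sum_pf_L(p)^\tau$ is comparable to $t^{2L}\operatorname{avg}N_L^\tau$, and
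$$w^{-2}P_LP_{L'}\le P_{L+L'}\le P_LP_{L'}.$$
Fekete's lemma gives the first claim.

Let $\nu$ be the self-similar measure of the equally weighted maps $x\mapsto(x+j)/t$, $0\le j<w$. The $\nu\otimes\nu$ mass of the square $t^{-L}(p+[0,1)^2)$ is
$$w^{-2L}\sum_jf_L(j)\,(\nu\otimes\nu)(p-j+[0,1)^2).$$
The sum of the $\tau$-th powers of these masses is therefore comparable to $w^{-2L\tau}P_L$. Hence $\Lambda(\tau)=2\tau\log w-2(1+\mathcal T(\tau))\log t$, where $\mathcal T$ is the $L^q$-spectrum of $\nu$. Feng [7] proved that the $L^q$-spectrum of an equicontractive self-similar measure of finite type on the line is differentiable on $(0,\infty)$. Our system is of finite type because the translations of its $L$-fold compositions lie in $t^{-L}\mathbb Z$. This proves differentiability.

Convexity of $\Lambda$ gives $\gamma\ge\gamma_0$, and Cauchy–Schwarz gives $\gamma_0\ge0$. Suppose that $\gamma_0=0$, and take $\tau=1/4$. Let $\mu_D$ be the probability measure on $(\mathbb Z/t^D\mathbb Z)^2$ proportional to $N_D^{1/4}$. By the first claim, its density with respect to the uniform measure has $L^2$ norm at most $C$.

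Fix $L$ and $I\in\mathbb Z^2$, and let $D=JL$. For $0\le i<J$, let $E_i$ be the event that $\lfloor p/t^{iL}\rfloor\in I+U$ modulo $t^L$. Under the uniform measure these events are independent, and each has probability at most $w^2t^{-2L}$. By Cauchy–Schwarz,
$$\frac1J\sum_i\mu_D(E_i)\le w^2t^{-2L}+CJ^{-1/2}.$$
On the other hand, (6) writes $N_D(p)$ as a sum of at most $w^6$ nonzero products
$$f_{iL}(p')\,f_L(I')\,f_{D-(i+1)L}(p''),\qquad p\equiv p'+t^{iL}I'+t^{(i+1)L}p''.$$
Every product with $I'=I$ contributes to a position in $E_i$. Consequently
$$\mu_D(E_i)\ge a f_L(I)^{1/4}\frac{P_{iL}P_{D-(i+1)L}}{P_D}\ge a\frac{f_L(I)^{1/4}}{P_L}.$$
Letting $J\to\infty$ gives $f_L(I)^{1/4}\le C\operatorname{avg}N_L^{1/4}$. By (6) and Jensen's inequality,
$$\max N_L\le C\operatorname{avg}N_L\quad\text{for all }L. \tag{7}$$

We contradict (7) by a Fourier argument of the kind introduced by Erdős [6]. For $1\le j\le L$, the Fourier coefficient of $N_L/\operatorname{avg}N_L$ at frequency $(t^{L-j},0)$ has modulus
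$$\prod_{i=1}^j\left|\frac{\sin(\pi w/t^i)}{w\sin(\pi/t^i)}\right|.$$
If $t\nmid w$, no factor vanishes, and the factors are $1-O(t^{-2i})$. These $L$ coefficients are thus bounded away from zero. Parseval's identity gives $\operatorname{avg}N_L^2\ge aL(\operatorname{avg}N_L)^2$, which contradicts (7). ∎

**Lemma 7.** *Let $0<\tau<1$, $\zeta_*=(1,0,\dots,0)$, and*
$$R=\frac{\operatorname{avg}|X(\zeta_*)|^\tau}{(\operatorname{avg}|X(\zeta_*)|)^\tau}.$$
*For arbitrary convolutional biases, $\overline\rho\le(3R)^{1/(1-\tau)}$. With probability at least $1-\delta$, we have $R\le C\delta^{-2}e^{CB}M(\tau)$.*

*Proof.* Rescale $x=X(\zeta_*)$ so that $\operatorname{avg}|x|=1$. Let $\lambda=(3R)^{-1/(1-\tau)}$ and $K=\{i:|x_i|>\lambda\}$. Then $|K|\le n/\lambda$ and $\|x_{K^c}\|_1\le n\lambda^{1-\tau}R=n/3$.

Fix any $z_0$, and let $z=z_0+(r,0,\dots,0)$. As $r\to\infty$, the contributions of $z_0$ and of all biases disappear from $(G(z)-G(z_0))/r$. This vector, reweighted in the case of (2), tends to a positive multiple of $x$. For large $r$, more than half of its $\ell_1$ norm therefore lies on $K$, and Lemma 1 gives the first claim. The second follows from (4), (5) and Markov's inequality. ∎

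**Lemma 8.** *Let $1<\tau\le2$. Suppose that the convolutional biases vanish and $s^2\ge k(2^dc_0/\delta)^C$. With probability at least $1-\delta$,*
$$\underline\rho\ge\left(\frac{a\delta^4e^{-CB}}{A^2M(\tau)}\right)^{1/(\tau-1)}.$$

*Proof.* We discard a bounded number of events of probability at most $\delta$, and rescale $\delta$ at the end. Let $\mathbb E_0$ denote expectation over layer 0 only. Write $[\![V]\!]_q=(\mathbb E_0\operatorname{avg}|V|^q)^{1/q}$ for $q\in\{1,\tau\}$.

*Step 1: bounds for all pairs under $\mathbb E_0$.* By rotation invariance, $[\![X(\zeta)]\!]_q$ is the same for all unit vectors. Likewise, $[\![X(\zeta)-X(\zeta')]\!]_q=\Delta_q(\theta)$ depends only on the angle between two unit vectors. Neither quantity depends on $k$, so in this step we may assume $k+1\ge3$.

Two unit vectors at angle $\theta'\le2\min(\theta,\pi-\theta)$ are both at angle $\theta$ from some third unit vector. Hence $\Delta_q(\theta')\le2\Delta_q(\theta)$ for such angles. Dividing an arc into pieces now gives
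$$\Delta_q(\theta')\le(\theta'/\theta+2)\,\Delta_q(\theta)\qquad(0<\theta\le\tfrac\pi2,\ 0\le\theta'\le\pi),$$
$$\Delta_q(\pi)\le\Delta_q(\theta)+\Delta_q(\pi-\theta)\le3\Delta_q(\theta)\qquad(\tfrac\pi2\le\theta\le\pi).$$
Four random variables therefore control every angle:
$$\Delta_\tau(\theta)\le\min\Big(\theta\liminf_{j\to\infty}j\Delta_\tau(1/j),\ 4\Delta_\tau(\pi/2)\Big),$$
$$\Delta_1(\theta)\ge\tfrac13\min(d\theta,1)\min\big(\Delta_1(1/d),\Delta_1(\pi)\big).$$
Apply (4) and Fatou's lemma to the first two variables. Apply (5) and Jensen's inequality to the last two. Put
$$\mu_-=a\delta e^{-CB},\qquad \mu_+=C\delta^{-1}AM(\tau)^{1/\tau}.$$
By Markov's inequality we may assume, for all $\theta$ and all unit $\zeta$, that
$$\Delta_1(\theta)\ge3\mu_-\min(\theta,1/d),\qquad [\![X(\zeta)]\!]_1\ge3\mu_-,$$
$$\Delta_\tau(\theta)\le\mu_+\min(\theta,1/d),\qquad [\![X(\zeta)]\!]_\tau\le\mu_+ .$$

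By homogeneity, every difference $X(z,1)-X(z',1)$ with $z\ne z'$ is a nonzero multiple of a vector
$$V=\frac{X(\zeta)-rX(\zeta')}{1-r+\min(\theta,1/d)}.$$
Here $\zeta,\zeta'$ are unit vectors at angle $\theta$, and $0<r\le1$. The $[\![\cdot]\!]_1$ norm of the numerator is at least $(1-r)[\![X(\zeta)]\!]_1$, and also at least $\Delta_1(\theta)-(1-r)[\![X(\zeta)]\!]_1$. Adding twice the first bound to the second, and using the triangle inequality for $[\![\cdot]\!]_\tau$, we obtain
$$[\![V]\!]_1\ge\mu_-,\qquad[\![V]\!]_\tau\le\mu_+\qquad\text{for all such }V. \tag{8}$$

*Step 2: a crude uniform bound.* Layer $\ell\geq1$ multiplies $\operatorname{avg}_p\|y(p)-y'(p)\|^2$ by at most $C\|[W_{\ell,u}]_{u\in U}\|^2/c_\ell$. This factor has mean at most $Cc_{\ell-1}/c_\ell$. The corresponding factor for layer 0 has mean at most $C$, since $s^2\ge k$. Also $\omega_p\le w^d$, and the denominator of $V$ is at least $\|\zeta-r\zeta'\|/(\pi d)$. By independence of the layers and Markov's inequality, we may assume that for all $V$,
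$$\max\big(\operatorname{avg}V^2,\ \mathbb E_0\operatorname{avg}V^2\big)\le\Gamma:=C^dc_0/\delta^2. \tag{9}$$

*Step 3: removing $\mathbb E_0$.* Fix the convolutional weights, an output channel, and a residue of $p$ modulo $t^d$. The $s^2$ corresponding coordinates of $V$ apply one function to translated windows of layer 0. Each window has side at most $w$. The windows split into at most $4w^2$ classes of disjoint windows, and the samples in each class are independent and identically distributed.

Consider the events $\{|V_i|>\lambda\}$. They are indexed by the two inputs and a threshold, which are $2k+3$ real parameters. We count their patterns layer by layer, as in [1]. Take $J\ge2k+3$ samples. Once the earlier activation patterns are fixed, each layer cuts the parameter space by at most $2Jw^2c_0$ hyperplanes, and so does the final comparison. There are thus at most $(CJc_0/k)^{(2k+3)(d+2)}$ patterns, so the VC dimension is at most $Ckd\log(dc_0)$.

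For $J$ independent samples and a class of VC dimension $v$, the expected uniform deviation of empirical probabilities is at most $C\sqrt{v/J}$ [16, Theorem 8.3.23]. Apply this to each class of windows, and average over residues and channels. By Markov's inequality we may assume
$$\sup_{V,\lambda}\Big|\operatorname{avg}\mathbf 1_{\{|V|>\lambda\}}-\mathbb E_0\operatorname{avg}\mathbf 1_{\{|V|>\lambda\}}\Big|\le\frac{C\sqrt{kd\log(dc_0)}}{\delta s}\le\frac{\mu_-^2}{256\,\Gamma}. \tag{10}$$
The last inequality uses $B\le d$ and the hypothesis on $s$.

Let $\lambda_0=(16\mu_+^\tau/\mu_-)^{1/(\tau-1)}$ and $\lambda_1=16\Gamma/\mu_-$. By (8), $\mathbb E_0\operatorname{avg}(|V|-\lambda_0)_+\le\mu_-/16$. By (9), both $\operatorname{avg}(|V|-\lambda_1)_+$ and its $\mathbb E_0$ expectation are at most $\mu_-/16$. Integrating (10) over levels below $\lambda_1$ costs at most $\mu_-/16$. Therefore
$$\operatorname{avg}|V|\ge\tfrac78\mu_-,\qquad\operatorname{avg}(|V|-\lambda_0)_+\le\tfrac3{16}\mu_- .$$
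If $|K|\le n\mu_-/(8\lambda_0)$, then $\|V_K\|_1\le\frac5{16}n\mu_-<\frac12\|V\|_1$. Lemma 1 gives $\underline\rho\ge\mu_-/(8\lambda_0)$, which implies the claim. ∎

*Proof (of Theorem 4).* If $t\mid w$, then $N_L=(w/t)^{2L}$ and $\gamma=0$. Otherwise $\gamma>0$ by Lemma 6. The same lemma gives, for $0<\tau\le2$,
$$\log M(\tau)=d\big(\Lambda(\tau/2)-\tau\Lambda(1/2)\big)+O(1),\qquad \lim_{\tau\to1}\frac{\Lambda(\tau/2)-\tau\Lambda(1/2)}{\tau-1}=\gamma .$$
Choose one $\tau$ on each side of 1 for which the last ratio is within $\epsilon/2$ of $\gamma$. Apply Lemmas 7 and 8 with $\delta=e^{-\beta d}$. The remaining factors change the logarithm of each bound by at most $C(1+\beta d)/|\tau-1|$. This is at most $\epsilon d/2$ for small $\beta$ and large $d$. ∎

*Proof (of Theorem 5).* Apply Lemma 8 with $\tau=2$ and $\omega=1$. If $c_\ell\ge2^{d-\ell}$, then $B\le2$ and $A\le C$. ∎

## 5 Performance of $\ell_1$ Minimization: Number of Channels

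When $t\mid w$, all coordinates of $X(\zeta_*)$ have the same second moment. With finitely many channels, however, random fluctuations accumulate from layer to layer.

**Theorem 9 (main theorem).** *There is $c_*=c_*(w,t,h)$ such that the following holds for problem (1) whenever $c_{d-1}\ge c_*$. For all $k$ and $s$, and arbitrary convolutional biases, with probability at least $1-C/B$,*
$$\overline\rho\le e^{-aB}.$$

Suppose that $t\mid w$ and that all $c_\ell$ equal a fixed $c\ge c_*$. Under the hypotheses of Theorem 5 with $\delta=1/d$, the two theorems give
$$e^{-Cd/c}\le\underline\rho\le\overline\rho\le e^{-ad/c}$$
with probability tending to one as $d\to\infty$.

**Remark:** This loss can occur while the signal remains identifiable. Let $w=t$, $c_\ell=c$ and $s^2c\ge2k$. Almost surely, two distinct inputs differ at half or more of the positions of $T_0$, and each parent-to-child map is injective. Their outputs then differ in at least $n/(2c)$ coordinates. Thus $\ell_0$ minimization corrects every fraction below $1/(4c)$, at every depth.

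To prove Theorem 9 when $t\mid w$, we interpolate the squared norms of the features by a martingale and compare two of its fractional moments. Take the input $\zeta_*$, and extend all arrays periodically to $\mathbb Z^2$. Let $\mathcal F_\ell$ be generated by the weights of layers $0,\dots,\ell$. Put
$$q_\ell(p)=\|y_\ell(p)\|^2,\qquad Q_\ell(p)=\|Y_\ell(p)\|^2,\qquad\xi_\ell(p)=q_\ell(p)/Q_\ell(p).$$

Let $u''_0,u''_1,\dots$ be independent and uniform on $\{0,\dots,w/t-1\}^2$, and define
$$\phi(x)=\mathbb P\Big(x-\sum_{i\ge0}t^{-i}u_i''\in[0,1)^2\Big). \tag{11}$$
Then $\phi$ is supported in $[0,w)^2$, and $\sum_p\phi(x-p)=1$. Every tap is uniquely $u'+tu''$ with $u'\in\{0,\dots,t-1\}^2$. Thus $\phi$ is the density of $\sum_{i\ge1}t^{-i}u_i$ for independent uniform taps $u_i$. In particular, $\phi(x)=(t/w)^2\sum_{u\in U}\phi(tx-u)$ almost everywhere.

On the torus $(\mathbb R/s\mathbb Z)^2$ with normalized measure, define
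$$F_\ell(x)=\sum_pq_\ell(p)\phi(t^\ell x-p)=\sum_pQ_{\ell+1}(p)\phi(t^{\ell+1}x-p),\qquad Z_\ell(\tau)=\int F_\ell^\tau .$$
The sums have at most $w^2$ nonzero terms. Hence, for $\tau\in\{1/4,1/2\}$, $Z_\ell(\tau)$ is comparable to both $\operatorname{avg}q_\ell^\tau$ and $\operatorname{avg}Q_{\ell+1}^\tau$. Moreover, $F_\ell=(1+\varepsilon_\ell)F_{\ell-1}$, where
$$\varepsilon_\ell(x)=\sum_p\alpha_p(x)(\xi_\ell(p)-1),\qquad\alpha_p(x)=\frac{Q_\ell(p)\phi(t^\ell x-p)}{F_{\ell-1}(x)}.$$
The $\alpha_p(x)$ are $\mathcal F_{\ell-1}$-measurable probability weights. Let $\langle\cdot\rangle$ denote the average over $x$ with density proportional to $F_{\ell-1}^\tau$.

The next lemma says that the fluctuation at one point strictly exceeds the fluctuation shared by the whole image. It is proved in the Appendix.

**Lemma 10.** *There are numbers $v_1>v_2$, depending only on $w,t,h$, with the following property. For every $\eta>0$, one can choose $L$ and then $c_*$ such that, if $c_{d-1}\ge c_*$, $L\le\ell<d$ and $\tau\in\{1/4,1/2\}$, then*
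$$\big|c_\ell\,\mathbb E[\langle\varepsilon_\ell^2\rangle\mid\mathcal F_{\ell-L}]-v_1\big|\le\eta,\qquad\big|c_\ell\,\mathbb E[\langle\varepsilon_\ell\rangle^2\mid\mathcal F_{\ell-L}]-v_2\big|\le\eta .$$

*Proof (of Theorem 9).* We may assume that $B$ exceeds a large constant. If $t\nmid w$, Lemmas 6 and 7 with $\tau=1/2$ and $\delta=1/B$ give $\overline\rho\le CB^4e^{CB-\gamma_0d}$. This suffices for large $c_*$, because $d\ge c_*B/2$.

Now let $t\mid w$, and write $Z_\ell(\tau)/Z_{\ell-1}(\tau)=\langle(1+\varepsilon_\ell)^\tau\rangle=1+S$. Condition on $\mathcal F_{\ell-1}$. Then $\mathbb E\varepsilon_\ell(x)=0$. Convexity and the proof of Lemma 2 give
$$\mathbb E|\varepsilon_\ell(x)|^j=O(c_\ell^{-j/2}),\qquad\mathbb E(1+S)^{-1}\le C .$$
We also have $|S|\le\langle|\varepsilon_\ell|\rangle$, and the expansions
$$S=\tau\langle\varepsilon_\ell\rangle+\tfrac{\tau(\tau-1)}2\langle\varepsilon_\ell^2\rangle+O(\langle|\varepsilon_\ell|^3\rangle),$$
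$$\log(1+S)=S-\tfrac12S^2+O\big(|S|^3(1+(1+S)^{-1/2})\big).$$
By Cauchy–Schwarz,
$$\mathbb E\log(1+S)=\tfrac{\tau(\tau-1)}2\mathbb E\langle\varepsilon_\ell^2\rangle-\tfrac{\tau^2}2\mathbb E\langle\varepsilon_\ell\rangle^2+O(c_\ell^{-3/2}). \tag{12}$$
Similarly, $\log^2(1+S)\le CS^2(1+(1+S)^{-1/2})$ gives $\mathbb E\log^2(1+S)\le C/c_\ell$.

Let $R_\ell=Z_\ell(1/4)/Z_\ell(1/2)^{1/2}\le1$ and $I_\ell=\log(R_\ell/R_{\ell-1})$. By (12) and Lemma 10,
$$c_\ell\,\mathbb E[I_\ell\mid\mathcal F_{\ell-L}]=-\frac{3v_1+v_2}{32}+\frac{v_1+v_2}{16}+O(\eta+c_*^{-1/2})\le-\frac{v_1-v_2}{64}$$
for small $\eta$ and large $c_*$.

The variables $I_\ell-\mathbb E[I_\ell\mid\mathcal F_{\ell-L}]$ have variance at most $C/c_\ell$. They are orthogonal when their indices differ by at least $L$. Their sum over $L\le\ell<d$ thus has variance at most $CLB$. Since $\sum_{L\le\ell<d}1/c_\ell\ge B-L$, Chebyshev's inequality gives $R_{d-1}\le e^{-aB}$ with probability at least $1-C/B$.

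Finally, condition on $\mathcal F_{d-1}$. The last-layer estimates in the proof of Lemma 3 give
$$\mathbb E\operatorname{avg}|X(\zeta_*)|^{1/2}\le\operatorname{avg}Q_d^{1/4},\qquad\mathbb E(\operatorname{avg}|X(\zeta_*)|)^{-1}\le C/\operatorname{avg}Q_d^{1/2}.$$
With probability at least $1-2/B$, the ratio $R$ of Lemma 7 at $\tau=1/2$ is therefore at most $CB^{3/2}R_{d-1}$. That lemma completes the proof. ∎

## 6 Generative Models with ReLU Activation

For $h=0$, all channels at a position can vanish. This adds one term to the failure probabilities.

**Theorem 11.** *Theorems 4, 5 and 9 hold for $h=0$, with each failure probability increased by $\delta_0=C\sum_{\ell=0}^de^{-ac_\ell}$.*

*Proof.* We used $h>0$ in three ways.

First, we bounded one-layer differences from below. ReLU satisfies
$$|\sigma(x)-\sigma(x')|+|\sigma(-x)-\sigma(-x')|=|x-x'|.$$
For centered jointly Gaussian $x,x'$, symmetry therefore gives $\mathbb E|\sigma(x)-\sigma(x')|^j\ge2^{-j}\mathbb E|x-x'|^j$ for $j=1,2$. In Lemma 2 we now have $1-\epsilon\ge1/2$, and the summands of $V$ are at most $4g^2$. All positive-moment bounds are unchanged.

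Second, we used negative moments to bound $\ell_1$ norms from below. Bernstein's inequality and the expansion in Lemma 2 now give
$$\mathbb P(V<1/2)\le2e^{-ac},\qquad\mathbb E[V^{-1/2}\mathbf 1_{\{V\ge1/2\}}]\le1+C/c .$$
Call $p\in T_d$ good if two conditions hold. All these variables $V$, for both inputs and their difference, are at least $1/2$ at every ancestor of $p$. Also, the last-layer averages of absolute values at $p$ are at least half their conditional means. A position has at most $w^2$ ancestors per layer, so it is good with probability at least $1-\delta_0$.

The induction in Lemma 3 holds with the indicators of these events inserted. Each position thus satisfies the required lower bound except with probability $\delta+\delta_0$. By Markov's inequality, with probability at least $1-2(\delta+\delta_0)$, the exceptional positions carry at most half of the weight $\omega$. The same holds for their weight averaged under $\mathbb E_0$. This replaces each use of (5). With the weights $Q_d^{1/2}$, it also replaces the last step in the proof of Theorem 9.

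Third, we took logarithms in (12). Replace $\log(1+S)$ by $\log\max(1+S,1/2)$, and set the increment to zero if $F_{\ell-1}\equiv0$. The expansion then needs no negative moment. Lemma 10 holds with the same proof on $\{F_{\ell-L}\not\equiv0\}$. Since $|S|$ is at most an $\mathcal F_{\ell-1}$-measurable convex combination of the variables $|\xi_\ell(p)-1|$, their exponential moment bound gives $\mathbb P(S<-1/2)\le Ce^{-ac_\ell}$. Outside an event of probability $\delta_0$, no increment is altered. ∎

## 7 Conclusions

The depth-independent guarantee of [17] extends to convolutional generators when the stride divides the kernel size and the channels are halved at each layer. It fails at an exactly determined rate when the kernels overlap unevenly. It also fails when the number of channels is a large constant.

Our recovery guarantees assume zero convolutional biases and a large initial grid, while the impossibility results assume neither. We have not treated hidden layers with very few channels in Theorem 9. All results concern random weights, periodic boundaries, no normalization layers, and direct observation of the signal. They describe behavior as the depth grows, and do not conflict with the experiments in [17], which use a trained generator of small depth and dense measurements.

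## Appendix: Proof of Lemma 10

Fix $J$ with $t^J>w$, and take $L>J$. Put $\ell_0=\ell-L$ and condition on $\mathcal F_{\ell_0}$. Below, $o(1)$ denotes convergence to zero in probability when first $c_*\to\infty$ and then $L\to\infty$. All estimates are uniform in $s$, in $\ell$, and in the features at layer $\ell_0$. Let $\mu$ be the probability measure proportional to $F_{\ell_0}^\tau\,dx$.

**Step 1: replacing the recent layers by their means.** Let $\bar q_j=\mathbb E[q_j\mid\mathcal F_{\ell_0}]$ and $\phi_j=(t/w)^{2j}f_j$. Then
$$\bar q_{\ell_0+j}(p)=\sum_iq_{\ell_0}(i)\,\phi_j(p-t^ji).$$
We have $\mathbb E[|\xi_j(p)-1|\mid\mathcal F_{j-1}]\le Cc_*^{-1/2}$. Induction gives
$$\mathbb E|q_j(p)-\bar q_j(p)|\le CLc_*^{-1/2}\,\bar q_j(p)\qquad(\ell_0<j\le\ell).$$
The same bound holds with $Q_j$ in place of $q_j$. Consequently $\mathbb E|F_{\ell-1}-F_{\ell_0}|\le CLc_*^{-1/2}F_{\ell_0}$ almost everywhere. Since $|x^\tau-y^\tau|\le|x-y|^\tau$, the measure defining $\langle\cdot\rangle$ is within $o(1)$ of $\mu$ in total variation.

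**Step 2: the features are locally flat at a typical point.** The value $\phi_j(p)$ is the probability in (11) at $x=p/t^j$, with the series cut off after $j$ terms. Hence, for almost every $x$, we have $\phi_j(p)\to\phi(x)$ whenever $j\to\infty$ and $p/t^j\to x$. The functions
$$g_L(x)=\max\big\{|\phi_j(p)-\phi(x)|:\ L-J\le j\le L,\ \|p-t^jx\|_\infty\le w\big\}$$
are at most one, have a common bounded support, and tend to zero almost everywhere. Thus $\int_{\mathbb R^2}g_L^\tau\to0$.

Put $\mathcal E(x)=\sum_iq_{\ell_0}(i)g_L(t^{\ell_0}x-i)$. For $\ell-J\le j\le\ell$ and $\|p-t^jx\|_\infty\le w$, we have $|\bar q_j(p)-F_{\ell_0}(x)|\le\mathcal E(x)$. Moreover,
$$\int\mathcal E^\tau\le\operatorname{avg}q_{\ell_0}^\tau\int_{\mathbb R^2}g_L^\tau=o(1)\int F_{\ell_0}^\tau .$$
Let $x\sim\mu$ be independent of the later layers. We draw two conclusions.

(i) For these $j$ and $p$, all values $q_j(p)$ and $Q_j(p)$ equal $(1+o(1))F_{\ell_0}(x)$. This covers every $p$ with $\alpha_p(x)>0$, and its ancestors in the preceding $J$ layers. In particular, $\alpha_p(x)=\phi(t^\ell x-p)+o(1)$.

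(ii) The law of $t^\ell x$ modulo $t^J$ is within $o(1)$ of uniform in total variation. Indeed, $F_{\ell_0}^\tau$ is approximated with relative $L^1$ error $o(1)$ by $\bar q_{\ell-J}(\lfloor t^{\ell-J}x\rfloor)^\tau$. This function is constant on the grid squares of side $t^{J-\ell}$.

**Step 3: covariances.** For standard Gaussians $g,g'$ of correlation $\varrho$, put
$$\kappa(\varrho)=\mathbb E[\sigma(g)\sigma(g')]/m,\qquad\chi(\varrho)=\operatorname{Cov}(\sigma(g)^2,\sigma(g')^2)/m^2 .$$
The Hermite expansion shows that $\chi$ is bounded and continuous, and strictly increasing on $[0,1]$. The expectation in (3) is positive, so (3) gives $\varrho<\kappa(\varrho)<1$ for $\varrho<1$. The sequence $\varrho_0=0$, $\varrho_{j+1}=\kappa(\varrho_j)$ is therefore strictly increasing. Set $\varrho_\infty=1$.

Let $\varrho(p,p')$ be the correlation, given $\mathcal F_{\ell-1}$, between the preactivations of one channel at $p$ and $p'$. The channels are conditionally independent, so
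$$c_\ell\,\mathbb E[\varepsilon_\ell(x)\varepsilon_\ell(x')\mid\mathcal F_{\ell-1}]=\sum_{p,p'}\alpha_p(x)\alpha_{p'}(x')\chi(\varrho(p,p')). \tag{13}$$

Let $x'$ be either $x$ or an independent sample from $\mu$. Let $\operatorname{val}(p,p')$ be the largest $j$ with $p\equiv p'\bmod t^j$, with value $\infty$ if $p=p'$. We claim that the pairs in (13) satisfy
$$\varrho(p,p')=\varrho_j+o(1)\qquad\text{if }\operatorname{val}(p,p')=j<J .$$
The proof is by induction along their ancestors. Positions with valuation 0 use disjoint taps, so their correlation is zero. Positions with valuation $j\ge1$ use the same taps, so their correlation is the cosine between $Y(p)$ and $Y(p')$. Their corresponding parents have valuation $j-1$. By the induction hypothesis and the law of large numbers over channels, the features of each such pair of parents have cosine $\kappa(\varrho_{j-1})+o(1)$. By (i), the parents within each patch have asymptotically equal norms. The claim follows.

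**Step 4: averaging.** The right side of (13) is bounded. We may therefore average it using Step 1, (i) and (ii).

For $x'=x$, distinct positions in (13) have valuation below $J$, since $t^J>w$. The limit is $v_1=\mathbb E\chi(\varrho_{V_1})$, where $V_1$ is defined as follows. Choose $\tilde x$ uniformly in $[0,1)^2$, draw $p$ and $p'$ independently with probabilities $\phi(\tilde x-\cdot)$, and let $V_1=\operatorname{val}(p,p')$.

For independent $x$ and $x'$, the positions $p$ and $p'$ become independent and uniform modulo $t^J$. Up to an error $O(t^{-2J})$, the limit is $v_2=\mathbb E\chi(\varrho_{V_2})$, where $\mathbb P(V_2\ge j)=t^{-2j}$. Choosing $J$, then $L$, then $c_*$ gives both estimates of the lemma.

It remains to compare $v_1$ and $v_2$. There are $t^{2j}$ residues modulo $t^j$, and $\phi(\tilde x-\cdot)$ is supported on at most $w^2$ positions. Cauchy–Schwarz gives $\mathbb P(V_1\ge j)\ge\max(t^{-2j},w^{-2})$. Hence
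$$v_1-v_2\ge\sum_{j\ge1}\big(\chi(\varrho_j)-\chi(\varrho_{j-1})\big)\,(w^{-2}-t^{-2j})_+>0 .\qquad∎$$
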